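# Dropping Entries or Dropping Matrices: Exact Convergence Exponents of Matrix Exponential Learning with Reduced Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signaling overhead of matrix exponential learning (MXL) can be reduced by erasing entries of the gradient matrix or by skipping whole matrices. The known rate bounds for these two strategies have the same order. We show that their true rates can differ by a power of the number $n$ of iterations. For strongly monotone games with a strictly complementary equilibrium, we find the exact almost sure exponent of the squared error. It involves a number $\kappa>0$ that describes how fast the transmit subspace aligns. When $\kappa$ is finite and gradients are measured exactly, skipping matrices allows every exponent below $2+2\kappa$. Erasing entries, at any positive rate, caps the exponent at $(2+2\kappa)/(3+2\kappa)<1$ for every deterministic step-size sequence and a generic start. We determine exactly which equilibria are exempt from this cap. The cap also applies to the original MXL with measurement noise. Over all smooth strongly monotone games, without strict complementarity, the best guaranteed exponent is exactly $2/3$. For the energy efficiency of a MIMO link, $\kappa$ can be read off the water-filling diagram.

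## I. Introduction

Many resource allocation problems in MIMO networks are games in which each transmitter chooses a covariance matrix. Matrix exponential learning [2], a multi-user form of the matrix exponentiated gradient method [3], solves them by accumulating gradients and exponentiating the sum. It requires one gradient matrix per link and per iteration.

Li and Assaad [1] proposed two cheaper variants. In MXL-I, each entry of the gradient is fed back with probability $p$. In MXL-S, the whole matrix is fed back with probability $p$. The traffic is the same, and for steps $\gamma_n=\alpha n^{-\nu}$ both of their error bounds have order $n^{-\nu}$. We ask whether the two ways of saving feedback are really equivalent.

Those bounds do not settle the question. Following [2], they assume
$$\langle V(X),X-X^*\rangle\le -B\,d_{\rm KL}(X^*,X)\tag{1}$$
for all feasible $X$, where $V$ is the gradient field and $X^*$ is the Nash equilibrium (NE). The divergence is unbounded, so no bounded $V$ satisfies (1). If the range of $X^*$ can be rotated, as happens when water-filling uses only some modes of a subcarrier, then (1) fails in every neighborhood of $X^*$. We assume ordinary strong monotonicity instead.

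Our answer is that the strategies are not equivalent. Skipping matrices preserves the complementarity between $X^*$ and its gradient, whereas erasing entries usually destroys it. The resulting noise calls for small steps, while the alignment of eigenvectors calls for large ones. We characterize when this conflict occurs, compute the resulting exponent, and prove that no choice of steps avoids it.

The closest stochastic rates are those of Azizian *et al.* [4]. For optimistic entropic mirror descent at the boundary of the simplex, they obtain a local $O(n^{-1/2+\varepsilon})$ bound on the divergence, and hence on the squared error. They also note that steps $1/n$ give only a logarithmic guarantee. Their analysis requires the divergence to be bounded by a power of the distance, which fails at the equilibria just described. Separate eigenvalue and eigenvector dynamics for MXL appear in [5]. Su *et al.* [6] showed that slow eigenvector alignment gives distance $\Theta(1/n)$ for optimistic matrix multiplicative weights in a particular zero-sum game, with exact gradients and constant steps. Duchi and Ruan [7] showed that curved constraints make Euclidean dual averaging suboptimal. It is also known that coordinate sampling can leave nonvanishing variance at a constrained optimum [8]. To our knowledge, the exact exponents, the lower bound over all step sizes, the general $2/3$ guarantee and the separation of the two strategies are new.

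Section II gives the model. Sections III and IV treat MXL-I and MXL-S. Section V works out the energy efficiency example, and Section VI concludes. The longer proofs are in the Appendix.

We write $\langle E,E'\rangle=\operatorname{tr}(EE')$, $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product and $S^+$ for the pseudoinverse. The block of link $k$, extended by zero, is $E_{[k]}$. Expectation given the past at iteration $n$ is $\mathbb E_n$. The positive constants $c,C$ may change from line to line. In almost sure (a.s.) statements, the constants in $O(\cdot)$ may be random.

## II. System Model and MXL Algorithm

### A. Problem formulation

Each of $K$ links chooses a positive semidefinite matrix of trace at most one, with one diagonal block per subcarrier. We append a $1\times1$ block holding the unused power, that is, one minus the trace. Let $\mathbb H$ be the space of Hermitian matrices with the resulting block structure, and let $\mathbb H_0$ be the subspace where the appended entries vanish. The set of action profiles is
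$$\mathcal X=\{X\in\mathbb H:\ X\succeq0,\ \operatorname{tr}X_{[k]}=1\ \ \forall k\}.$$
Let $V(X)\in\mathbb H_0$ collect the individual utility gradients. We always assume the following.

*B1.* $V$ is $C^2$ on a neighborhood of $\mathcal X$, and for some $\mu>0$,
$$\langle V(X)-V(X'),X-X'\rangle\le-\mu\|X-X'\|^2\qquad\forall X,X'\in\mathcal X.$$

There is then a unique NE $X^*$. Put $V^*=V(X^*)$. The optimality conditions give numbers $\lambda_k\ge0$ such that
$$S=\textstyle\sum_k\lambda_kI_{[k]}-V^*\succeq0,\qquad SX^*=0.$$
Except in Theorem 4, we also assume strict complementarity.

*B2.* $X^*+S\succ0$.

### B. MXL algorithm with reduced feedback

Let $G(Y)$ be $e^Y$ with the block of each link normalized to unit trace. From a start $Y_1\in\mathbb H_0$, the algorithm is
$$X_n=G(Y_n),\qquad Y_{n+1}=Y_n+\gamma_n\,M_n\circ\big(V(X_n)+Z_n\big).\tag{2}$$
The steps $\gamma_n>0$ are deterministic. The measurement errors $Z_n\in\mathbb H_0$ are i.i.d., bounded and centered. The masks $M_n$ are i.i.d., independent of the errors, and of one of two types.

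*S1 (MXL-I).* $pM_n$ is symmetric, with independent Bernoulli($p$) entries on and below the diagonal.

*S2 (MXL-S).* $pM_n$ is constant on the block of each link, and these $K$ constants are independent Bernoulli($p$) variables.

The factor $p$ only rescales the steps of [1]. The original MXL is the case $p=1$.

**Definition 1.** Let $\delta_n=\|X_n-X^*\|$. The *exponent* of a run is $\beta=\sup\{\beta':\delta_n^2=O(n^{-\beta'})\}$.

### C. Geometry of the equilibrium

Let $P$ project onto the range of $X^*$, and let $Q=I-P$. Define the orthogonal subspaces
$$\begin{aligned}\mathcal F&=\{E\in\mathbb H:E=PEP,\ \operatorname{tr}E_{[k]}=0\ \forall k\},\\ \mathcal R&=\{E\in\mathbb H:E=PEQ+QEP\}.\end{aligned}\tag{3}$$
Directions in $\mathcal F$ stay in the face of $\mathcal X$ that contains $X^*$. Directions in $\mathcal R$ rotate the range. We write $E^F,E^R$ for the components of $E$.

Let $A$ be the compression of $-DV(X^*)$ to $\mathcal F\oplus\mathcal R$, with blocks $A_{FF},A_{FR},A_{RF},A_{RR}$. On $\mathcal R$ define
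$$\tilde A=A_{RR}-A_{RF}A_{FF}^{-1}A_{FR},\qquad J_RE=S^+EX^*+X^*ES^+,\qquad T=\tilde AJ_R.\tag{4}$$
Terms involving $\mathcal F$ are omitted if $\mathcal F=\{0\}$. By B1, $A$ has a positive definite symmetric part, and so does its Schur complement $\tilde A$. By B2, $J_R$ is positive definite. Since $T$ is similar to $J_R^{1/2}\tilde AJ_R^{1/2}$,
$$\kappa=\min\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }T\}>0.$$
If $\mathcal R=\{0\}$, as for single-antenna links, we put $\kappa=\infty$.

The feedback error at the NE is $\xi_n=M_n\circ(V^*+Z_n)-V^*$. We write $\xi$ for a copy of it, and $\equiv0$ for "zero a.s."

**Definition 2.** There is *face noise* if $\xi^F\not\equiv0$. The feedback is *silent* if $\xi^F\equiv0$ and $\xi^R\equiv0$.

A lower bound must exclude runs that miss the slowest mode of $T$ exactly. Let $\Pi E=E^R-A_{RF}A_{FF}^{-1}E^F$. Let $\ell E$ be the spectral projection of $\Pi E$ associated with the eigenvalues of $T$ that have real part $\kappa$.

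**Definition 3.** A statement holds *generically* if it holds (i) for every $Y_1$ whenever $\ell\xi\not\equiv0$, and (ii) for Lebesgue-almost every $Y_1$ whenever $V$ is real-analytic.

## III. MXL with Incomplete Feedback

### A. Noise created by the erasures

We first determine when erasures alone create face noise.

**Theorem 1.** *Assume B2 and S1, with $p<1$ and $Z_n=0$. Fix a link $k$.*

1. *If link $k$ leaves some power unused at the NE, then*
$$\xi^F_{[k]}\equiv0\iff X^*_{[k]}\circ V^*_{[k]}=0.$$
*In that case $\xi^R_{[k]}\equiv0$ as well.*
2. *If link $k$ uses full power, then $\xi^F_{[k]}\equiv0$ if and only if $X^*_{[k]}$ has rank one. In that case $\xi^R_{[k]}\not\equiv0$ whenever the beam uses at least three antennas.*

*Proof:* See Appendix A. ∎

In the first case, the ordinary product $X^*_{[k]}V^*_{[k]}$ always vanishes. MXL-I needs the entrywise product to vanish too. This means that the transmit subspace is spanned by individual antennas.

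### B. Convergence rate of MXL-I

The remaining theorems of this section hold under either S1 or S2, for every $p\in(0,1]$, with or without measurement errors.

**Theorem 2.** *Assume B1 and B2. Let $\gamma_n\asymp n^{-\nu}$, where $\nu\in(1/2,1)$, or $\nu\in(0,1)$ if the feedback is silent. Put*
$$\beta^*=\min\{2(1+\kappa)(1-\nu),\ \beta_0\},\qquad \beta_0=\begin{cases}\nu,&\xi^F\not\equiv0,\\ 1,&\xi^F\equiv0,\ \xi^R\not\equiv0,\\ \infty,&\text{silent feedback.}\end{cases}\tag{5}$$
*Then $\beta\ge\beta^*$ a.s. for every $Y_1$, and generically $\beta=\beta^*$ a.s.*

*If $\nu=1$ and $\kappa<\infty$, the same conclusions hold with $\log n$ in place of $n$ in Definition 1 and with $\beta^*=2(1+\kappa)$.*

*Proof:* See Appendices B–G. ∎

The intuition is as follows. The active and inactive eigenvalues of $Y_n$ are separated by a gap of order $\tau_n=1+\sum_{m<n}\gamma_m$. A perturbation $b\in\mathcal R$ of $Y_n$ therefore tilts the active subspace by about $b/\tau_n$. The restoring force is divided by $\tau_n$ as well, so $b$ decays only like $\tau_n^{-\kappa}$. Meanwhile, face noise sustains a squared error of order $\gamma_n$.

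### C. Choice of the step size

With face noise, the two terms of (5) are balanced when $\nu$ equals
$$\bar\beta=\frac{2+2\kappa}{3+2\kappa}\in\Big(\frac23,1\Big).\tag{6}$$
No other schedule does better, even if it is not monotone or does not vanish.

**Theorem 3.** *Assume B1, B2, $\kappa<\infty$ and face noise. Let $(\gamma_n)$ be any deterministic positive sequence. Generically, $\beta\le\bar\beta$ a.s., and $\mathbb E\,\delta_n^2$ is not $O(n^{-\beta'})$ for any $\beta'>\bar\beta$. The steps $\gamma_n\asymp n^{-\bar\beta}$ give $\beta\ge\bar\beta$ a.s.*

*Proof:* See Appendix G. ∎

Thus MXL cannot reach the $1/n$ rate of Euclidean stochastic gradient methods at these equilibria. The best $\nu$ depends on the game, but one choice is safe for all games.

**Theorem 4.** *Assume only B1, and let $\gamma_n\asymp n^{-2/3}$. Then $\beta\ge2/3$ a.s. for every $Y_1$.*

*Proof:* See Appendix H. ∎

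Section V shows that no step-size sequence guarantees more than $2/3$.

## IV. Sporadic MXL

When whole matrices are skipped, the mask multiplies the gradient of each link by a scalar. This preserves the optimality conditions.

**Theorem 5.** *Assume B1, B2 and S2, with $Z_n=0$ and $\gamma_n\asymp n^{-\nu}$, $\nu\in(0,1)$. For every $p$ and every $Y_1$,*
$$\beta\ge2(1+\kappa)(1-\nu)\quad\text{a.s.}$$
*If $V$ is real-analytic, equality holds a.s. for almost every $Y_1$.*

*Proof:* The matrix $\xi_{[k]}$ is a random multiple of $\lambda_kI_{[k]}-S_{[k]}$, which is orthogonal to $\mathcal F\oplus\mathcal R$. The feedback is silent, and Theorem 2 applies. ∎

Theorems 1, 3 and 5 answer our question.

**Corollary 1.** *Assume B1, B2, $\kappa<\infty$ and $Z_n=0$. Suppose that some link either has unused power and $X^*_{[k]}\circ V^*_{[k]}\ne0$, or has full power and rank at least two. Then MXL-S with any $p>0$ attains every exponent below $2+2\kappa$. Generically, MXL-I with any $p<1$ and any deterministic steps has exponent at most $\bar\beta<1$.*

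In this setting, sending one matrix in a thousand is eventually more accurate than sending all but one entry in a thousand.

**Remark 1.** In [1], MXL-S uses the step $\alpha n_k^{-\nu}$, where the index $n_k$ is drawn independently at each iteration from a binomial law with mean $pn$. Theorem 5 covers this version. Replace $n_k$ by $\max(n_k,pn/2)$ for $n\ge N$. By the Chernoff bound, the run is unchanged with probability tending to one as $N\to\infty$. The modified run has the form (2) with $\gamma_n\asymp n^{-\nu}$ and independent, uniformly bounded, mean-one masks that are constant on each link. The proofs for silent feedback do not use identical distributions.

**Remark 2.** The separation concerns exactly measured gradients. Since $\mathbb E[\xi_n\mid Z_n]=Z_n$, measurement errors with $Z_n^F\not\equiv0$ create face noise under both strategies. The exponents in (5) then coincide.

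## V. Energy Efficiency Example

Consider the problem of [1], [2] for one link with a static channel $H$, where $\Gamma=H^\dagger H$ is invertible. The link maximizes
$$\frac{R(\Sigma)}{P_c+\operatorname{tr}\Sigma},\qquad R(\Sigma)=\log\det(I+\Gamma\Sigma),\qquad\operatorname{tr}\Sigma\le P_{\max}.$$
As in those papers, MXL is run in the variable $X$ (written here without its appended entry) defined by
$$\Sigma=X/t,\qquad t=\frac{P_c+P_{\max}(1-\operatorname{tr}X)}{P_cP_{\max}}.$$
Let $\theta_i$ and $\phi_i$ be the eigenvalues and eigenvectors of $\Gamma^{-1}$, taken subcarrier by subcarrier. The optimum is the water-filling solution $\Sigma^*=(\omega I-\Gamma^{-1})_+$ for some level $\omega$.

**Theorem 6.** *Suppose that $\operatorname{tr}\Sigma^*<P_{\max}$ and that no $\theta_i$ equals $\omega$. Then B1 and B2 hold, $V$ is real-analytic, and*
$$\kappa=\min\frac{\omega-\theta_i}{\theta_j-\omega},\tag{7}$$
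*where the minimum is over pairs of modes on a common subcarrier with $\theta_i<\omega<\theta_j$. If the vectors $\phi_i,\phi_j$ of a minimizing pair have a common nonzero coordinate, then MXL-I with $p<1$ and $Z_n=0$ has face noise and $\ell\xi\not\equiv0$.*

*Proof:* See Appendix I. ∎

So $\kappa$ is the depth of water over an active mode, divided by the height of an inactive mode above the water.

**Example 1.** Take two antennas, one subcarrier, $P_c=1$, $P_{\max}=2$, $\phi_{1,2}=(1,\pm1)/\sqrt2$, $\theta_1=1$ and $\theta_2>e$. Then $\omega=e$ and $\kappa=(e-1)/(\theta_2-e)$. For $\theta_2=2e-1$ we have $\kappa=1$, and the theorems give the following exponents with exact gradients.

| Steps | MXL-I, every start | MXL-S, almost every start |
|---|---|---|
| $\nu=0.8$ | $0.8$ | $0.8$ |
| $\nu=0.7$, as simulated in [1] | $0.7$ | $1.2$ |
| $\nu=0.55$ | $0.55$ | $1.8$ |
| $\nu=0.1$ | at most $0.8$ | $3.6$ |

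For $\nu=1$, both squared errors decay only like $(\log n)^{-4}$, in the sense of Theorem 2. Finally, $\bar\beta\to2/3$ as $\theta_2\to\infty$. Hence the exponent in Theorem 4 cannot be improved, even if the steps are tuned to the channel.

## VI. Conclusion

Erasing entries and skipping matrices use the same traffic, but they can lead to different convergence exponents. The difference comes from face noise, which Theorem 1 detects, together with the slow alignment of the transmit subspace, which $\kappa$ measures. The results determine exponents and leave logarithmic factors and constants open. They assume strong monotonicity, which must be checked separately for networks with interference.

## Appendix

We use the Robbins–Siegmund theorem [9] in the following form. If nonnegative adapted sequences satisfy $\mathbb E_nW_{n+1}\le W_n+g_n-h_n$ and $\sum g_n<\infty$ a.s., then a.s. $W_n$ converges and $\sum h_n<\infty$.

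### A. Proof of Theorem 1

We work within link $k$. Let $V^{(ij)}$ retain only the entries $(i,j)$ and $(j,i)$ of $V^*$. Then $\xi=\sum_{i\le j}(M_{ij}-1)V^{(ij)}$, and the coefficients are independent and nonconstant. Hence $\xi^F\equiv0$ if and only if $PV^{(ij)}P=c_{ij}P$ for all $i\le j$ and some scalars $c_{ij}$. Likewise, $\xi^R\equiv0$ if and only if $QV^{(ij)}P=0$ for all $i\le j$.

1) The appended coordinate lies in the range of $P$. Thus $\lambda_k=0$, $V^*=-S$, and any such $c_{ij}$ is zero. If $\xi^F\equiv0$, taking $i=j$ gives $S_{ii}X^*_{ii}=0$ for all $i$. By positive semidefiniteness, $S\circ X^*=0$. Conversely, suppose $S\circ X^*=0$ and $S_{ij}\ne0$. Then $S_{ii},S_{jj}>0$, so columns $i$ and $j$ of $P$ vanish and $V^{(ij)}P=0$.

2) By B2, $\lambda_k>0$. If the rank is one, link $k$ contributes nothing to $\mathcal F$. Conversely, if $\xi^F\equiv0$, then $\sum c_{ij}=\lambda_k$, so some $c_{ij}$ is positive. Since $V^{(ij)}$ has at most one positive eigenvalue, $P=\phi\phi^\dagger$ has rank one. If also $\xi^R\equiv0$, then $V^{(ij)}\phi=c_{ij}\phi$, so $\phi$ is supported on $\{i,j\}$. ∎

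### B. Properties of the exponential map

We have $G=\nabla\Phi$, where $\Phi$ is the sum over links of the convex function $\log\operatorname{tr}\exp$. With $X=G(Y)$, the derivative $J=DG(Y)$ is
$$JE=\int_0^1X^tEX^{1-t}\,dt-\sum_k\langle X_{[k]},E\rangle X_{[k]}.\tag{8}$$
In an eigenbasis of $X$, the integral multiplies $E_{ij}$ by the logarithmic mean $m_{ij}=(x_i-x_j)/\log(x_i/x_j)$, which satisfies
$$\frac{x_i}{1+|\log(x_i/x_j)|}\le m_{ij}\le\frac{x_i+x_j}2.\tag{9}$$
By Duhamel's formula and Hölder's inequality, $DG$ and $D^2G$ are bounded on $\mathbb H$. As a function of $X$, $J$ is continuous on all of $\mathcal X$. At $X^*$ it vanishes on $\mathcal F^\perp$ and restricts to a positive definite operator $J_F$ on $\mathcal F$.

Put $U_n=Y_n-\tau_nV^*$. Since $G$ ignores multiples of $I_{[k]}$,
$$X_n=G(U_n-\tau_nS),\qquad U_{n+1}=U_n+\gamma_n\xi_n+\gamma_nM_n\circ(V(X_n)-V^*).\tag{10}$$
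Let $P_0$ project onto $\ker S$. Let $G_0(U)$ be the normalized exponential of the compression of $U$ to $\ker S$, extended by zero.

Under B2 we have $P_0=P$, and $G_0(U)$ depends only on $U^F$. It is a diffeomorphism from $\mathcal F$ onto the relative interior of the face of $X^*$. Let $L\in\mathcal F$ satisfy $G_0(L)=X^*$, and write
$$u=(a,b)=(U^F-L,\,U^R),\qquad |u|_\tau=\|a\|+\|b\|/\tau,\qquad\mathcal J_\tau u=J_Fa+J_Rb/\tau.$$
For $\tau=\tau_n$ we use the subscript $n$.

**Lemma 1.** *Let $X=G(U-\tau S)$, where $\tau\to\infty$ and $U/\tau\to0$.*

1. *$X=G_0(U)+O((1+\|U\|^2)/\tau)$.*
2. *Under B2, if $X\to X^*$, then $X^R=J_Rb/\tau+o(\|b\|/\tau)$ and $a=o(1+\|b\|)$.*
3. *Under B2, if $u\to0$, then, uniformly in $E\in\mathbb H$ and with $v=(E^F,E^R)$,*
$$X-X^*=\mathcal J_\tau u+o(|u|_\tau)+O(e^{-c\tau}),\tag{11}$$
$$DG(U-\tau S)E=\mathcal J_\tau v+o(|v|_\tau)+O\big((|u|_\tau+e^{-c\tau})\|E\|\big).\tag{12}$$

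*Proof:* Let $Q_0=I-P_0$ and $B=Q_0UP_0$. We seek an anti-Hermitian $\Omega$, with the given block structure and off-diagonal with respect to $P_0$, such that
$$Q_0e^{-\Omega}(U/\tau-S)e^{\Omega}P_0=0.$$
The linearization at $(U/\tau,\Omega)=0$ is $B/\tau=S\Omega P_0$, which has a unique solution. The implicit function theorem gives a smooth solution $\Omega(U/\tau)$, and this solution vanishes when $B=0$. Hence
$$Q_0\Omega P_0=S^+B/\tau+O(\|B\|\|U\|/\tau^2).$$
The matrix $Y^\circ=e^{-\Omega}(U-\tau S)e^\Omega$ commutes with $P_0$. Its two diagonal blocks differ from those of $U-\tau S$ by $O(\|B\|\|\Omega\|+\tau\|\Omega\|^2)=O(\|B\|^2/\tau)$. Their spectra are separated by at least $c\tau$. With $X^\circ=G(Y^\circ)$, we obtain
$$X^\circ=G_0(Y^\circ)+O(e^{-c\tau}),\qquad X=X^\circ+[\Omega,X^\circ]+O(\|\Omega\|^2).$$
This proves part 1.

Assume B2. In both remaining parts $X^\circ\to X^*$, so $[\Omega,X^\circ]=J_Rb/\tau+o(\|b\|/\tau)$. In part 2 we also have $(Y^\circ)^F\to L$, and hence $a=o(1)+O(\|b\|^2/\tau)=o(1+\|b\|)$. In part 3, $G_0(Y^\circ)=X^*+J_Fa+O(\|a\|^2+\|b\|^2/\tau)$, which gives (11).

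By unitary equivariance, $DG(U-\tau S)=DG(Y^\circ)+O(\|\Omega\|)$. On matrices commuting with $P$, (8) gives
$$DG(Y^\circ)E=(J_F+o(1))E^F+O(e^{-c\tau}\|E\|).$$
On $\mathcal R$, the entry joining an upper eigenvalue $y_i=o(\tau)$ of $Y^\circ$ to a lower eigenvalue $y_j$ is multiplied by
$$(x_i-x_j)/(y_i-y_j)=x_i/|y_j|+o(1/\tau).$$
Since $QY^\circ Q=-\tau S+o(\tau)$, this operator is $(J_R+o(1))/\tau$. This proves (12). ∎

### C. Convergence of the auxiliary variables

Call the steps *admissible* in either of two cases:

- $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$;
- B2 holds, the feedback is silent, and $\gamma_n\asymp n^{-\nu}$ with $\nu\in(0,1)$.

In both cases $\sum\gamma_n/\tau_n=\infty$, and $\sum\gamma_n\tau_n^{-r}<\infty$ for every $r>1$.

**Lemma 2.** *Under B1 and admissible steps, $\delta_n\to0$ and $U_n/\tau_n\to0$ a.s. If B2 holds, then also $u_n\to0$ a.s.*

*Proof:* Put $d_n=\operatorname{tr}X^*(\log X^*-\log X_n)$ and $s_n=\langle S,X_n\rangle\ge0$. With $E=Y_{n+1}-Y_n$, the Golden–Thompson inequality gives, as in [3],
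$$d_{n+1}-d_n=\Phi(Y_n+E)-\Phi(Y_n)-\langle X^*,E\rangle\le\langle X_n-X^*,E\rangle+C\operatorname{tr}(X_nE^2).$$
By B1,
$$\mathbb E_nd_{n+1}\le d_n-\gamma_n(\mu\delta_n^2+s_n)+C\gamma_n^2.\tag{13}$$
In the silent case we first subtract multiples of $I_{[k]}$ from $E$, leaving $\gamma_n(QE'Q+O(\delta_n))$ with $E'$ bounded. Since B2 gives $\operatorname{tr}QX_n\le Cs_n$, the last term of (13) improves to $C\gamma_n^2(\delta_n^2+s_n)$.

In both cases, therefore, $\sum\gamma_n\mathbb E(\delta_n^2+s_n)<\infty$. Together with $|\delta_{n+1}-\delta_n|\le C\gamma_n$ and $\sum\gamma_n=\infty$, this gives $\delta_n\to0$. The series $\sum\gamma_n\xi_n/\tau_{n+1}$ converges a.s., so (10) and Kronecker's lemma give $U_n/\tau_n\to0$.

Assume B2 and put $w_n=\Pi u_n$. The component of $X_n-X^*$ orthogonal to $\mathcal F\oplus\mathcal R$ is $O(\operatorname{tr}QX_n)=O(s_n)$. Since $\Pi AE=\tilde AE^R$,
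$$\Pi(V(X_n)-V^*)=-\tilde AX_n^R+O(\delta_n^2+s_n).$$
The martingale increments of $w_n$ are $O(\gamma_n)$, and $O(\gamma_n\delta_n)$ in the silent case, so their sum converges a.s. Lemma 1(2) gives $b_n=w_n+o(1+\|w_n\|)$, and hence
$$w_{n+1}=w_n-\frac{\gamma_n}{\tau_n}\big(Tw_n+o(1+\|w_n\|)\big)+e_n,$$
where $\sum e_n$ converges. Put $w_n'=w_n+\sum_{m\ge n}e_m$, and choose a Euclidean norm in which $T$ is coercive. Then
$$|w'_{n+1}|\le(1-c\gamma_n/\tau_n)|w_n'|+o(\gamma_n/\tau_n).$$
Thus $w_n\to0$. It follows that $b_n\to0$ and $a_n\to0$. ∎

### D. A linear recursion with two time scales

For bounded martingale differences $g_n$, define
$$\bar g_1=0,\qquad\bar g_{n+1}=(1-\gamma_n)\bar g_n+\gamma_ng_n.\tag{14}$$
If $\sum\gamma_n^2<\infty=\sum\gamma_n$, then $\bar g_n\to0$ a.s., by [9] applied to $\|\bar g_n\|^2$. If $\gamma_n\asymp n^{-\nu}$ with $\nu\in(0,1)$, the squared weights of the $g_m$ in $\bar g_n$ sum to $O(\gamma_n)$. Azuma's inequality and the Borel–Cantelli lemma then give $\bar g_n=O(\sqrt{\gamma_n\log n})$ a.s.

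Let $A_n$ be the compression of $E\mapsto-M_n\circ DV(X^*)E$ to $\mathcal F\oplus\mathcal R$. Let $N_n$ be the sequence (14) for $g_n=A_n-A$. For admissible steps, $N_n\to0$ a.s.

The next lemma is deterministic. Its change of variables is the usual decoupling of two time scales; compare [10].

**Lemma 3.** *Assume B1, B2 and admissible steps. Suppose $\|N_n\|\le\epsilon_n\to0$ and, for $n\ge n_0$,*
$$v_{n+1}=v_n-\gamma_n(A_n\mathcal J_nv_n+r_n),\qquad\|r_n\|\le\epsilon_n|v_n|_n+\eta_n.\tag{15}$$

1. *If $\eta_n=O(\tau_n^{-\rho})$ with $0<\rho<1+\kappa$, then $|v_n|_n=O(\tau_n^{-\rho})$.*
2. *If $n_0$ is large, then $\sum_{m=n_0}^n\gamma_m|v_m|_m\le C\|v_{n_0}\|+C\sum_{m=n_0}^n\gamma_m\eta_m$.*
3. *Let $q>\kappa$ and $\chi>0$. If $n_0$ is large and $\liminf\tau_n^q\|v_n\|=0$, then*
$$\|\ell v_{n_0}\|\le\chi\|v_{n_0}\|+C\sum_{m\ge n_0}\gamma_m\tau_m^q\eta_m.$$

*The constants $C$ and the thresholds for $n_0$ depend only on the model, $(\gamma_n)$, $(\epsilon_n)$, $q$ and $\chi$.*

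*Proof:* Write $e_n$ for any bound of the form $o(|v_n|_n)+O(\eta_n)$. Set
$$\tilde v_n=(\tilde a_n,\tilde b_n)=v_n+N_n\mathcal J_nv_n.$$
We have $N_{n+1}-N_n=\gamma_n(A_n-A-N_n)$, and the increment of $\mathcal J_nv_n$ is $O(\gamma_n(|v_n|_n+\eta_n))$. Therefore
$$\tilde v_{n+1}=\tilde v_n-\gamma_nA\mathcal J_n\tilde v_n+O(\gamma_ne_n).$$
Put
$$w_n=\Pi\tilde v_n,\qquad f_n=\tilde a_n+J_F^{-1}A_{FF}^{-1}A_{FR}J_R\tilde b_n/\tau_n.$$
For large $n$ we have $\|v_n\|\asymp\|f_n\|+\|w_n\|$ and $|v_n|_n\asymp\|f_n\|+\|w_n\|/\tau_n$. The increment of $\tilde b_n/\tau_n$ is $O(\gamma_ne_n)$, and $(\tilde b_n-w_n)/\tau_n=o(|v_n|_n)$. Hence
$$f_{n+1}=f_n-\gamma_nA_{FF}J_Ff_n+O(\gamma_ne_n),\qquad w_{n+1}=w_n-\frac{\gamma_n}{\tau_n}Tw_n+O(\gamma_ne_n).$$

The eigenvalues of $A_{FF}J_F$ have positive real parts. Split $w=w^++w^-$ spectrally, where $w^+$ belongs to the eigenvalues of $T$ with real part $\kappa$. For small $\varepsilon>0$, choose Euclidean norms adapted to the real Jordan forms. For large $n$,
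$$\begin{aligned}|f_{n+1}|&\le(1-c\gamma_n)|f_n|+\gamma_ne_n,\\ |w^-_{n+1}|&\le\big(1-(\kappa+3\varepsilon)\gamma_n/\tau_n\big)|w_n^-|+\gamma_ne_n,\\ \big||w^+_{n+1}|-(1-\kappa\gamma_n/\tau_n)|w^+_n|\big|&\le\varepsilon(\gamma_n/\tau_n)|w_n^+|+\gamma_ne_n.\end{aligned}\tag{16}$$
If $\mathcal R=\{0\}$, then $w_n=0$ and any finite number may serve as $\kappa$ here. Let $|w|=|w^+|+|w^-|$ and $\Theta_n=|w_n|+|f_n|$. Absorbing the $o(|v_n|_n)$ terms gives
$$\Theta_{n+1}\le\Theta_n-(\kappa-2\varepsilon)\frac{\gamma_n}{\tau_n}|w_n|-\frac c2\gamma_n|f_n|+C\gamma_n\eta_n.\tag{17}$$
Summing (17) proves part 2.

For part 1, take $\kappa-2\varepsilon>\max(0,\rho-1)$. By (17),
$$\Theta_{n+1}\le\big(1-(\kappa-2\varepsilon)\gamma_n/\tau_n\big)\Theta_n+O(\gamma_n\tau_n^{-\rho}).$$
Induction gives $\Theta_n=O(\tau_n^{1-\rho})$. The first line of (16) then becomes $|f_{n+1}|\le(1-c\gamma_n/2)|f_n|+O(\gamma_n\tau_n^{-\rho})$. A second induction gives $f_n=O(\tau_n^{-\rho})$.

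For part 3, take $q'=\kappa+2\varepsilon\le q$ and a small $\chi'>0$. Put $\Psi_n=|w_n^+|-\chi'(|w_n^-|+|f_n|)$. By (16), for large $n$,
$$\Psi_{n+1}-\Big(1-\frac{q'\gamma_n}{\tau_n}\Big)\Psi_n\ge\gamma_n\Big(\chi'\varepsilon\frac{|w_n|}{\tau_n}+\frac{\chi'c}2|f_n|-3e_n\Big)\ge-C\gamma_n\eta_n.$$
The product of the factors $1-q'\gamma_m/\tau_m$ over $n_0\le m<n$ is comparable to $(\tau_{n_0}/\tau_n)^{q'}$. Thus
$$\Psi_{n_0}\le C\tau_n^q\|v_n\|+C\sum_{m\ge n_0}\gamma_m\tau_m^q\eta_m.$$
Let $n\to\infty$ along a subsequence on which the first term vanishes. Since $w^+_{n_0}=\ell v_{n_0}+o(\|v_{n_0}\|)$, a small enough $\chi'$ gives the claim. ∎

### E. The slowest mode is present

The next lemma uses a cone argument of the kind familiar from invariant manifold theory and from results on the avoidance of unstable points [11].

**Lemma 4.** *Assume B1, B2, $\kappa<\infty$ and admissible steps. Generically, a.s.,*
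$$\sum_n\gamma_n\tau_n^q\delta_n=\infty\qquad\text{for all }q>\kappa.$$

*Proof:* It suffices to treat one $q$ at a time. For case (ii) of Definition 3, draw $Y_1$ from a nondegenerate Gaussian law on $\mathbb H_0$.

Suppose the series converges with positive probability. By Egorov's theorem, there is an event $\mathcal E$ of positive probability on which $N_n$, $u_n$, $U_n/\tau_n$ and the tails of the series all tend to zero uniformly.

Take two runs in $\mathcal E$ that have the same $(M_n,Z_n)$ for $n\ge n_0$. Put
$$D_n=Y_n-Y_n',\qquad v_n=u_n-u_n',\qquad\zeta_n=\delta_n+\delta_n'+e^{-c\tau_n}.$$
By (11), $|u_n|_n+|u_n'|_n\le C\zeta_n$. Integrating (12) along the segment between the two runs gives
$$X_n-X_n'=\mathcal J_nv_n+o(|v_n|_n)+O(\zeta_n\|D_n\|).$$
Also $D_{n+1}=D_n+\gamma_nM_n\circ(V(X_n)-V(X_n'))$. Thus (15) holds with $\eta_n=C\zeta_n\|D_n\|$, and one sequence $\epsilon_n$ serves for all such pairs. By Lemma 3(2),
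$$\|D_{n+1}\|\le C\|D_{n_0}\|+C\sum_{m=n_0}^n\gamma_m\zeta_m\|D_m\|.$$
Gronwall's inequality gives $\|D_n\|\le C\|D_{n_0}\|$ for $n\ge n_0$.

Moreover $\sum\gamma_n\tau_n^{q-1}\|v_n\|\le C\sum\gamma_n\tau_n^q\zeta_n<\infty$, so $\liminf\tau_n^q\|v_n\|=0$. Lemma 3(3) now gives a deterministic sequence $\chi_n\to0$ such that, for large $n_0$ and every such pair,
$$\|\ell D_{n_0}\|\le\chi_{n_0}\|D_{n_0}\|.\tag{18}$$

*Case (i).* Since $\ell\xi$ is centered and not a.s. zero, two independent copies satisfy $\|\ell(\xi-\xi')\|\ge c$ with some probability $\pi>0$. Form a second run by resampling only $(M_n,Z_n)$. Choose an event $\mathcal E_0$, depending on finitely many iterations, with $\mathbb P(\mathcal E\triangle\mathcal E_0)\le\pi\mathbb P(\mathcal E)/4$. For large $n$, the probability that both runs lie in $\mathcal E$ and $\|\ell(\xi_n-\xi_n')\|\ge c$ is at least
$$\pi\mathbb P(\mathcal E_0)-2\mathbb P(\mathcal E\triangle\mathcal E_0)>0.$$
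For such a pair, $D_{n+1}=\gamma_n(\xi_n-\xi_n'+o(1))$. This contradicts (18).

*Case (ii).* By Fubini's theorem, there are a fixed sequence $(M_n,Z_n)$ and a compact set of starts of positive measure whose runs all lie in $\mathcal E$. Fix a large $n$ with $\chi_n<1$, and a nonzero $E\in\mathcal R\subset\mathbb H_0$ with $\ell E=E$. By (18), the compact set of resulting matrices $Y_n$ meets each line parallel to $E$ at most once. It therefore has measure zero.

On the other hand, each step of (2) is an analytic map of $\mathbb H_0$. Its Jacobian determinant tends to one as all eigenvalues of the antenna blocks tend to $-\infty$, because then $DG\to0$. Its critical set thus has measure zero, and preimages of null sets are null. This is a contradiction. ∎

### F. Face noise forces small steps

**Lemma 5.** *Assume B1 and face noise. Let the steps be arbitrary and let $\beta'>0$. Suppose that $\delta_n^2=O(n^{-\beta'})$ with positive probability, or that $\mathbb E\,\delta_n^2=O(n^{-\beta'})$. Then*
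$$\sum_{m=n}^{2n-1}\gamma_m^2\le Cn^{-\beta'}\Big(1+\sum_{m=n}^{2n-1}\gamma_m\Big).\tag{19}$$

*Proof:* We first show that $\gamma_n\to0$. Fix $\gamma_0>0$, and suppose that $\gamma_n\ge\gamma_0$ and $\delta_n\le c_0$, with $c_0$ small. Two independent draws of $(M_n,Z_n)$ give next values $Y'$ and $Y'+\gamma_nE$. Here $E=\xi-\xi'+O(c_0)$ is bounded, and $\|E^F\|\ge c$ with probability at least $c$.

On that event, suppose both next actions are within $c_0$ of $X^*$. The function $t\mapsto\langle G(Y'+tE),E\rangle$ is nondecreasing and has a bounded second derivative. Its derivative at zero is bounded below, by continuity of $J$ at $X^*$. Its increase over $[0,\gamma_n]$ is therefore at least a positive constant that does not depend on $c_0$. But this increase is at most $2c_0\|E\|$, which is impossible for small $c_0$.

Hence $\delta_{n+1}>c_0$ with conditional probability at least $c/2$. If $\gamma_n\ge\gamma_0$ infinitely often, this rules out $\mathbb E\,\delta_n^2\to0$. By the conditional Borel–Cantelli lemma, it also gives $\mathbb P(\delta_n\to0)=0$. So $\gamma_n\to0$.

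Next, let $J=DG(Y_n)$. By (8) and (9), $\|JS\|\le C\|X_nS\|\le C\delta_n$, and hence $\|JV(X_n)\|\le C\delta_n$. With $\hat V_n=M_n\circ(V(X_n)+Z_n)$, Taylor's formula gives
$$\mathbb E_n\delta_{n+1}^2\ge(1-C\gamma_n)\delta_n^2+\gamma_n^2\big(\mathbb E_n\|J\hat V_n\|^2-C\delta_n-C\gamma_n\big).$$
As $X_n\to X^*$, the expectation in parentheses tends to $\mathbb E\|J_F\xi^F\|^2>0$. So, for large $n$ and small $\delta_n$,
$$\mathbb E_n\delta_{n+1}^2\ge(1-C\gamma_n)\delta_n^2+c\gamma_n^2.\tag{20}$$
Enlarging $C$ makes (20) hold for all values of $\delta_n$. Under the mean square hypothesis, summing (20) proves (19).

Under the other hypothesis, let $\sigma$ be the first $m$ with $\delta_m^2>C_0m^{-\beta'}$. Choose $C_0$ so that $\mathbb P(\sigma=\infty)>0$. Multiply (20) at time $m$ by $\mathbf 1_{\sigma>m}$, take expectations and sum over $n\le m<2n$. Since $\delta_\sigma\le\delta_{\sigma-1}+C\gamma_{\sigma-1}$,
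$$c\,\mathbb P(\sigma=\infty)\sum\gamma_m^2\le Cn^{-\beta'}\Big(1+\sum\gamma_m\Big)+C\,\mathbb P(n<\sigma\le2n)\sum\gamma_m^2.$$
The last probability tends to zero, and (19) follows. ∎

### G. Proofs of Theorems 2 and 3

*1) The bound $\beta\ge\beta^*$.* Put $g_n=(\xi_n^F,\xi_n^R)$. By (10), (11) and Lemma 2,
$$u_{n+1}=u_n-\gamma_n\big(A_n\mathcal J_nu_n+o(|u_n|_n)+O(e^{-c\tau_n})\big)+\gamma_ng_n.$$
Define a correction $h_n$ as follows.

- If the feedback is silent, put $h_n=0$.
- If there is face noise and $\nu<1$, put $h_n=\bar g_n$. Then $|h_n|_n=O(n^{-\nu/2}\sqrt{\log n})$.
- Otherwise put $h_n=-\sum_{m\ge n}\gamma_mg_m$, which is a.s. $O(n^{1/2-\nu}\sqrt{\log n})$ by Azuma's inequality. Here $h_n^F=0$ or $\nu=1$, so $|h_n|_n=O(n^{-1/2}\sqrt{\log n})$.

In each case $v_n=u_n-h_n$ satisfies (15) with $\eta_n=O(|h_n|_n+e^{-c\tau_n})$. By Lemma 3(1) and (11), $\delta_n=O(\tau_n^{-\rho})$ whenever $0<\rho<1+\kappa$ and $|h_n|_n=O(\tau_n^{-\rho})$. This is the claim, since $\tau_n\asymp n^{1-\nu}$ for $\nu<1$ and $\tau_n\asymp\log n$ for $\nu=1$.

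*2) The bound $\beta\le\beta^*$.* Lemma 4, with $\kappa<q<\rho-1$, excludes $\delta_n=O(\tau_n^{-\rho})$ for $\rho>1+\kappa$. This settles the silent case and the case $\nu=1$. With face noise and $\nu<1$, (19) reads $n^{1-2\nu}\le Cn^{1-\nu-\beta'}$, so $\beta\le\nu$ a.s.

Finally, suppose that $\xi^R\not\equiv0$ and $\delta_n=o(n^{-1/2})$. Lemma 1(2) gives $b_n=o(n^{1/2-\nu})$. By (10),
$$\sum_{m=n}^{2n-1}\gamma_m\xi_m^R=b_{2n}-b_n+O\Big(\sum_{m=n}^{2n-1}\gamma_m\delta_m\Big)=o(n^{1/2-\nu}).$$
For $n=2^j$, the sums on the left are independent. By the central limit theorem, their norms exceed $cn^{1/2-\nu}$ with probability bounded below, and hence infinitely often a.s. So $\beta\le1$ a.s. This proves Theorem 2.

*3) Proof of Theorem 3.* Suppose that a hypothesis of Lemma 5 holds with $\bar\beta<\beta'<1$. Put $\Delta_n=\tau_{2n}-\tau_n$. The Cauchy–Schwarz inequality and (19) give $\Delta_n^2\le Cn^{1-\beta'}(1+\Delta_n)$. Hence
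$$\Delta_n=O(n^{1-\beta'}),\qquad\sum_{m=n}^{2n-1}\gamma_m^2=O(n^{1-2\beta'}).$$
Since $\beta'>1/2$, summing over dyadic blocks gives $\sum\gamma_n^2<\infty$ and $\tau_n=O(n^{1-\beta'})$.

If $\tau_n$ is bounded, then $Y_n$ is uniformly bounded and $X_n$ stays away from the singular matrix $X^*$, a contradiction. Otherwise the steps are admissible, and $n^{-\beta'/2}=O(\tau_n^{-\rho})$ with
$$\rho=\frac{\beta'}{2(1-\beta')}>1+\kappa.$$
Under either hypothesis, the series in Lemma 4 then converges with positive probability for $\kappa<q<\rho-1$. Generically this is impossible. The last assertion of Theorem 3 is Theorem 2 with $\nu=\bar\beta$. ∎

### H. Proof of Theorem 4

Here $\gamma_n\asymp\tau_n^{-2}$. Write $\tilde O(\tau^r)$ for a quantity that is a.s. $O(\tau^{r'})$ for every $r'>r$. We must show that $\delta_n=\tilde O(\tau_n^{-1})$.

*1) A bound on the divergence.* We claim that, for small $\delta_n$,
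$$d_n\le C\delta_n+(1+C\delta_n)\tau_ns_n+C(1+\|U_n\|)\delta_n^2.\tag{21}$$
Drop the index $n$. Let $\hat P=P+O(\delta)$ be the spectral projector of $X$ for the eigenvalues near the positive eigenvalues of $X^*$, and let $\hat Q=I-\hat P$. The map $X\mapsto\hat P\log X$ is smooth near $X^*$, so
$$d=O(\delta)-\langle\hat QX^*\hat Q,\log X\rangle.$$
We have $-\log X=\tau S+O(1+\|U\|)$ and $\hat QX^*\hat Q=O(\delta^2)$. Since $SX^*=0$ and $\hat PX^*\hat P\preceq(1+C\delta)X$,
$$\langle S,\hat QX^*\hat Q\rangle=\langle S,\hat PX^*\hat P\rangle\le(1+C\delta)s.$$
This proves (21).

*2) Preliminary rates.* Fix $q\in(0,1)$. By (21) and Lemma 2, eventually
$$qd_n/\tau_n\le s_n+\mu\delta_n^2/2+C\tau_n^{-2}.$$
Multiply (13) by $\tau_{n+1}^q$, which lies between $\tau_n^q$ and $\tau_n^q(1+q\gamma_n/\tau_n)$. We obtain
$$\mathbb E_n[\tau_{n+1}^qd_{n+1}]\le\tau_n^qd_n-\tfrac\mu2\gamma_n\tau_n^q\delta_n^2+g_n,$$
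where $g_n\ge0$ is adapted and is eventually $O(\gamma_n\tau_n^{q-2})$. By [9], $d_n=O(\tau_n^{-q})$ and $\sum\gamma_n\tau_n^q\delta_n^2<\infty$. The Cauchy–Schwarz inequality in (10) then gives $U_n=O(\tau_n^{(1-q)/2})$.

Pinsker's inequality gives $\delta_n^2\le2d_n$. Data processing for the measurement $\{P,Q\}$ gives $\operatorname{tr}QX_n\le d_n$. Hence
$$\delta_n^2+\operatorname{tr}QX_n=\tilde O(\tau_n^{-1}),\qquad U_n=\tilde O(1).\tag{22}$$
By Lemma 1(1), $X_n=G_0(U_n)+\tilde O(\tau_n^{-1})$. Let
$$\mathcal T=\{E\in\mathcal F\oplus\mathcal R:E=P_0EP_0\},$$
and let $z_n$ be the orthogonal projection of $X_n-X^*$ onto $\mathcal T$. These estimates give $X_n-X^*=z_n+\tilde O(\tau_n^{-1})$. It remains to bound $z_n$.

*3) A short window.* Fix $\varepsilon\in(0,1/10)$ and put $\tau=\tau_n$. Let $m$ be the largest index with $\tau_n-\tau_m\ge\tau^\varepsilon$. The squared steps in this window sum to $O(\tau^{\varepsilon-2})$. By Azuma's inequality and (22), uniformly for $m\le j\le n$,
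$$U_j-U_m=\sum_{i=m}^{j-1}\gamma_iDV(X^*)z_i+\tilde O(\tau^{\varepsilon-1})=\tilde O(\tau^{\varepsilon-1/2}).\tag{23}$$
Let $\bar X=G_0(U_m)$ and $J_0=DG_0(U_m)$. Let $\bar J$ and $\bar A$ be the compressions of $J_0$ and $A$ to $\mathcal T$. We need two bounds.

First, let $E\perp\mathcal T$. Up to multiples of the projectors $(P_0)_{[k]}$, which $J_0$ annihilates, $P_0EP_0$ is supported on the range of $Q$. The upper bound in (9) gives $\langle E,J_0E\rangle\le C\|E\|^2\operatorname{tr}Q\bar X$. Since $J_0$ is bounded and positive semidefinite, $\|J_0E\|=\tilde O(\tau^{-1/2})\|E\|$.

Second, let $E\in\mathcal T$ and $\tilde E=E-\sum_k\langle\bar X_{[k]},E\rangle(P_0)_{[k]}$. The lower bound in (9) gives
$$\langle E,J_0E\rangle\ge\frac{\operatorname{tr}(\bar X\tilde E^2)}{1+2\|U_m\|}.$$
At $\bar X=X^*$ the numerator vanishes only if each $E_{[k]}P$ is a multiple of $P_{[k]}$, which forces $E=0$. By continuity and (22), $\bar J\succeq\tau^{-\varepsilon/2}I$ for large $n$.

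Expand $G_0$ at $U_m$, and use (23) and the first bound. This gives
$$z_j=z_m-\bar J\bar A\sum_{i=m}^{j-1}\gamma_iz_i+r_j,\qquad\max_j\|r_j\|=\tilde O(\tau^{2\varepsilon-1}).$$
Thus $y_j=z_j-r_j$ satisfies $y_{j+1}=y_j-\gamma_j\bar J\bar A(y_j+r_j)$. Put $W_j=\langle y_j,\bar J^{-1}y_j\rangle$. By B1 and the second bound, for large $n$,
$$W_{j+1}\le W_j-\mu\gamma_j\|y_j\|^2+C\gamma_j\|r_j\|^2\le(1-\mu\gamma_j\tau^{-\varepsilon/2})W_j+C\gamma_j\|r_j\|^2.$$
Iterating over the window gives
$$c\|y_n\|^2\le W_n\le e^{-\mu\tau^{\varepsilon/2}}W_m+C\tau^\varepsilon\max_j\|r_j\|^2.$$
Since $W_m=O(\tau^{\varepsilon/2})$, we get $z_n=\tilde O(\tau^{3\varepsilon-1})$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

### I. Proof of Theorem 6

The utility is a positive constant times $tR(X/t)$. The constant cancels in (4), so we drop it. With $W=(\Sigma+\Gamma^{-1})^{-1}$, differentiation gives
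$$V=W-\frac{R(\Sigma)-\langle W,\Sigma\rangle}{P_c}I,\qquad-\langle E_1,DV\,E_2\rangle=\frac1t\operatorname{tr}(WE_1'WE_2'),$$
where $E'=E+\Sigma\operatorname{tr}E/P_c$. All matrices here omit the appended entry. The map $E\mapsto E'$ is invertible and $W\succ0$, so B1 holds by compactness. The formula also shows that $V$ is analytic.

On the antenna blocks, the optimality conditions read $S=\omega^{-1}I-W\succeq0$ and $S\Sigma^*=0$. These are the water-filling conditions. On an active mode $i$, the eigenvalues of $W$ and $X^*$ are $1/\omega$ and $t(\omega-\theta_i)$. On an inactive mode $j$, those of $W$ and $S$ are $1/\theta_j$ and $1/\omega-1/\theta_j>0$. Some power is unused, so B2 holds.

For $E\in\mathcal R$ we have $E'=E$. For $E\in\mathcal F$, the matrix $E'$ is supported on the active modes. Hence $A_{RF}=0$ and $A_{FR}=0$. In the basis $(\phi_i)$, the operator $T=A_{RR}J_R$ multiplies the entry $(j,i)$ by
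$$\frac1{t\,\omega\,\theta_j}\cdot\frac{t(\omega-\theta_i)}{1/\omega-1/\theta_j}=\frac{\omega-\theta_i}{\theta_j-\omega}.$$
This proves (7).

Let $(i,j)$ be a minimizing pair with a common nonzero coordinate $m$. Then $X^*_{mm}>0$ and $V^*_{mm}=-S_{mm}<0$, so Theorem 1 gives face noise. The variable $\phi_j^\dagger\xi\phi_i$ is an entry of $\ell\xi$. It contains the independent, nonconstant summand $(M_{mm}-1)V^*_{mm}\overline{\phi_j(m)}\phi_i(m)$. Hence $\ell\xi\not\equiv0$. ∎
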